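# STOCHASTIC APPROXIMATION WITH COOPERATIVE AVERAGE ON ARBITRARY NETWORKS, UNIFORMLY IN TIME

Claude

*Autonomous unpublished manuscript*

We consider systems of agents who revise their actions at random, and whose mean ordinary differential equation (ODE) is cooperative. Each agent influences each other agent by at most $\varepsilon$, and the total influence on an agent is bounded. We show that, on average over an external field, the state at time $t$ is within $O(\sqrt\varepsilon+1/t)$, agent by agent, of a product measure solving the equilibrium equations. The bound is independent of the number of agents and of the network. It holds for the invariant measure and requires no irreducibility, reversibility or contraction. For systems of size $e^{o(1/\varepsilon)}$, the long-run state is close to one exact, linearly stable equilibrium. The rate $\sqrt\varepsilon$, the exceptional fields and the size restriction are all unavoidable. The proofs rest on a dimension-free Gaussian threshold inequality. The results are applied to learning in coordination games on directed networks.

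## 0. Introduction

When agents with many partners revise their actions one at a time, the environment of each agent moves by small random steps. Such a system is a *stochastic approximation algorithm with constant step size*, the step $\varepsilon$ being the largest influence of one agent on another. Averaging gives an ODE

$$\frac{dp}{dt}=F(p),\tag{1}$$

and it is common practice to predict long-run behavior by solving $F(p)=0$.

Benaïm and Hirsch (1999) justified this practice for cooperative irreducible $F$. Although (1) may have periodic or chaotic orbits, the invariant measures of the process accumulate, as $\varepsilon\to0$, only on stable equilibria. Hofbauer and Sandholm (2007) applied their theorem to supermodular games, and Jiang, Sheng and Wang (2024) studied zero-noise limits of cooperative systems further. Benaïm and Faure (2012) treated decreasing steps. These results are asymptotic, and they fix the vector field and its dimension.

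On a network the dimension is the number of agents, which may be arbitrarily large compared with $1/\varepsilon$. Here (1) is known to be accurate over bounded time intervals [see, e.g., Sridhar and Kar (2023)], with error bounds that grow exponentially in time unless the dynamics contract. For *reversible* models, the mean field description of the invariant measure has been established on very general graphs by Basak and Mukherjee (2017) and Eldan and Gross (2018). Their methods use the Gibbs formula, which is lost as soon as the network is directed.

This paper treats cooperative systems on all networks and at all times. Roughly speaking, we prove that *the equilibrium prediction can fail only where the response to an external field has a jump*. The response is monotone and bounded, so there are few such places. At all other fields, and at late times, the agents are nearly independent and their marginal laws nearly solve $F(p)=0$.

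Large deviation theory is not available in this generality, because in a large network rare events happen somewhere at every moment. We replace it by a threshold inequality (Theorem 3.1). The idea is that anything one agent can do to the others is dominated by raising the field by $\varepsilon$.

Several ingredients have precedents. The link between influences and thresholds is that of Russo (1982) and Talagrand (1994), whose general bound gives a window of logarithmic width. Gaussian windows were obtained for decoding errors by Tillich and Zémor (2000), and stopped martingales were used for influence inequalities by Eldan and Gross (2022). Bounding a time derivative by rescaling time in an order-preserving evolution goes back to Bénilan and Crandall (1981). The use of suprema of orbits in Lemma 4.2 follows the idea of Corollary 3.4 of Benaïm and Hirsch (1999).

The hypotheses and results are in Section 1, and Section 2 shows that they are sharp. The threshold inequality is proved in Section 3 and the main theorems in Section 4. Section 5 deals with coordination games.

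TERMINOLOGY. Vectors are ordered coordinatewise, and $p\ll p'$ means strict inequality in every coordinate. Adding a number to a vector means adding it to each coordinate. *Increasing* is meant in the weak sense. For an increasing function $h$ of a real variable we write

$$[h]_\delta(\theta)=h(\theta+\delta)-h(\theta-\delta).$$

If $0\le h\le A$, the integral of $[h]_\delta$ over its domain is at most $2A\delta$. Throughout, $c=10^{-5}$. Numerical constants have not been optimized.

## 1. Hypotheses and main results

We are concerned with two objects, both depending on a parameter $\theta$ (the *field*) in an open interval $\mathscr I$.

**1.** A Markov process $X^\theta_t$ on $S=\{0,\dots,q\}^n$. Agent $i$ revises her action at the times of a Poisson process of rate $\lambda_i\ge1$. For $\alpha=(i,k)$ with $1\le k\le q$, we let $B_\alpha(x,\theta)$ be the probability that she chooses an action $\ge k$ when the state is $x$. The initial state $x_0$ is arbitrary, but deterministic and independent of $\theta$.

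HYPOTHESIS 1.1. *There are numbers $0<\varepsilon\le1/4$ and $K\ge1$ such that for all $\alpha=(i,k)$:*

(i) *$B_\alpha$ is increasing in $x$.*

(ii) *Changing $x_j$ alone changes $B_\alpha$ by at most $a_{ij}$, where $a_{ij}\le\varepsilon$ and $\sum_ja_{ij}\le K$.*

(iii) *$B_\alpha$ is $C^1$ in $\theta$, and $\partial_\theta B_\alpha\ge1$.*

Any positive lower bound in (iii) can be brought to $1$ by rescaling $\theta$. By (iii), $\mathscr I$ has length at most $1$ and the top state is accessible from every state. Hence $X_t^\theta$ converges in law to a unique invariant measure. We allow $t=\infty$, meaning that $X^\theta_\infty$ has this law. Put $\lambda_\alpha=\lambda_i$, $\xi_\alpha(x)=\mathbf 1_{\{x_i\ge k\}}$ and

$$m_\alpha(t,\theta)=\mathbf E\,\xi_\alpha(X^\theta_t),\qquad Y_\alpha(t,\theta)=B_\alpha(X_t^\theta,\theta),\qquad b_\alpha(t,\theta)=\mathbf E\,Y_\alpha(t,\theta).$$

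Thus $m$ lists the marginal laws and $Y$ the current, random, choice probabilities. Both $m$ and $b$ increase with $\theta$ (see Section 3).

**2.** A mean ODE on $D=\{p\in[0,1]^{nq}:p_{i1}\ge\dots\ge p_{iq}\text{ for all }i\}$,

$$\frac{dp_\alpha}{dt}=\lambda_\alpha\big(H_\alpha(p,\theta)-p_\alpha\big),\tag{2}$$

with semiflow $\Phi^\theta_t$. Let $\mathbf E_p$ denote expectation under the product measure on $S$ for which $\mathbf E_p\xi=p$.

HYPOTHESIS 1.2. *The map $H\colon D\times\mathscr I\to D$ is $C^1$ and increasing in $p$. Moreover $\partial_\theta H_\alpha\ge1$ and $|H_\alpha(p,\theta)-\mathbf E_pB_\alpha(\cdot,\theta)|\le K\sqrt\varepsilon$.*

This places no restriction on the process, since $H=\mathbf E_pB$ always qualifies. The tolerance lets us use the customary mean field in applications. Both hypotheses are assumed from now on.

*Main results.*

THEOREM 1.3. *Let $0<t\le\infty$ and $\delta=400\sqrt\varepsilon+1/t$. Regard all quantities at time $t$ as functions of $\theta$.*

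(i) *If $\theta\pm\delta\in\mathscr I$, then $X=X_t^\theta$ can be coupled with a vector $\tilde X$ having independent coordinates and the same marginals, so that for all $\alpha$,*

$$\mathbf P\big(\xi_\alpha(X)\ne\xi_\alpha(\tilde X)\big)\le4[m_\alpha]_\delta(\theta).$$

(ii) *For each $\alpha$ there is an increasing function $R_\alpha\colon\mathscr I\to[0,15Kq]$ such that, whenever $\theta\pm\delta\in\mathscr I$,*

$$\mathbf E|Y_\alpha(\theta)-m_\alpha(\theta)|+|H_\alpha(m(\theta),\theta)-m_\alpha(\theta)|\le[R_\alpha]_\delta(\theta).\tag{3}$$

(iii) *If $\theta\pm4v\in\mathscr I$ and $v\ge e^{-cv^2/\varepsilon}+e^{-tv}$, then*

$$\mathbf P\big(m_\alpha(\theta-4v)\le Y_\alpha(\theta)\le m_\alpha(\theta+4v)\big)\ge1-2e^{-cv^2/\varepsilon}.$$

No constant here depends on $n$, the network, the rates or the initial state. The next corollary shows how few fields are exceptional.

COROLLARY 1.4. *Let $\mathscr E(\theta)$ be the left side of (3), or any weighted average of it over $\alpha$. Then*

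$$\int_{\mathscr I}\mathscr E(\theta)\,d\theta\le34Kq\,\delta,$$

*and for each $\eta>0$ the set $\{\mathscr E>\eta\}$ is covered by at most $2+15Kq/\eta$ intervals of length $4\delta$.*

*Any sequence of systems with common $K,q,\mathscr I$ and with $\varepsilon\to0$, $t\to\infty$ has a subsequence along which $\mathscr E(\theta)\to0$ for all but countably many $\theta$.*

PROOF. We have $\mathscr E\le2$. Outside two end intervals of length $\delta$ we also have $\mathscr E\le[R]_\delta$, where $R$ is the corresponding average of the $R_\alpha$. This gives the integral bound.

Outside the end intervals, a maximal $2\delta$-separated subset of $\{\mathscr E>\eta\}$ has at most $15Kq/\eta$ points. This gives the covering.

Finally, by Helly's theorem $R$ converges pointwise along a subsequence, and $[R]_\delta\to0$ at each continuity point of the limit. □

Theorem 1.3 says that the equilibrium equations hold approximately. Unless the system is exponentially large, there is also an exact and stable solution. We call an equilibrium *linearly stable* if all eigenvalues of its Jacobian matrix have negative real parts. We measure size by

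$$M=\frac q\varepsilon\sum_{i=1}^n\lambda_i .$$

THEOREM 1.5. *Let $M\le t\le\infty$ and $\kappa=3500K\sqrt{\varepsilon\log M}$. For almost every $\theta$ with $\theta\pm\kappa\in\mathscr I$, the order interval*

$$Q(\theta)=\{p:\ m(t,\theta-\kappa)\le p\le m(t,\theta+\kappa)\}$$

*contains a linearly stable equilibrium of (2). It also contains $m(t,\theta)$ and, with probability at least $1-\varepsilon$, the whole vector $Y(t,\theta)$. The length of each side of $Q(\theta)$ has integral at most $2\kappa$.*

REMARK 1.6. For most fields the noise therefore selects a single stable equilibrium, up to a small error, rather than a mixture. We do not identify which one. Our theorems also do not contain that of Benaïm and Hirsch (1999). For one fixed irreducible vector field, their theorem has no exceptional parameters and allows noise that does not preserve the order.

## 2. Discussion of hypotheses

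*Algorithms with constant step size.* Let $G$ be a $C^1$ cooperative vector field on $[0,1]^d$ pointing strictly inward. Take $d$ groups of $N$ agents, with $q=1$ and unit rates, and let $z_r$ be the fraction of group $r$ playing $1$. Let its members use

$$B=z_r+hG_r(z)+\theta .$$

For small $h>0$ and small $|\theta|$, Hypothesis 1.1 holds with $\varepsilon=O(1/N)$. The vector $z$ is a continuous-time algorithm with step $1/N$ and average $hG+\theta$. Thus every such $G$, irreducible or not, occurs in our setting.

*Sharpness.* In the following examples $q=1$, all rates equal $1$, $H=\mathbf E_pB$, $t=\infty$ and $N\to\infty$.

EXAMPLE 2.1 (The rate $\sqrt\varepsilon$). Let $N$ agents use $B=\theta\in(1/4,3/4)$, and let $z$ be the fraction of them playing $1$. One more agent uses $B=\theta+(z-\frac12)/2$. Then $\varepsilon=1/(2N)$. By the central limit theorem, her $\mathbf E|Y-m|$ has order $\sqrt\varepsilon$ at every $\theta$.

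EXAMPLE 2.2 (Exceptional fields). Let one group of $N$ agents use $B=\theta+\psi(z)$, where $\psi$ equals $0.2$ on $[0,0.4]$, equals $0.8$ on $[0.6,1]$ and is affine in between. At $\theta=0$, the invariant law of the birth and death chain $z$ splits evenly between neighborhoods of $0.2$ and $0.8$. So $m\equiv1/2$ and $\mathbf E|Y-m|\to0.3$.

EXAMPLE 2.3 (The factor $\log M$). Put a group of $N$ agents at each vertex of a binary tree of depth $7N$, and let $|\theta|<0.01$. The leaves use $B=\theta+0.2$. Every other group uses $B=\theta+\psi(z)$, where $z$ is the larger of the fractions in its two children. Now $\psi$ equals $0.2$ on $[0,0.25]$, equals $0.8$ on $[0.3,1]$ and is affine in between. Here $\varepsilon=12/N$, $K=24$ and $\varepsilon\log M=O(1)$.

By induction from the leaves, (2) has a unique equilibrium, and for large $N$ its coordinates are at most $0.22$.

The process behaves differently. A given leaf plays $1$ unanimously during a given time interval of length $2$ with probability at least $(0.19e^{-2})^N\ge2^{-6N}$. Hence with probability tending to $1$ some leaf does so. Suppose a group has fraction at least $0.3$ during $[s,s+2]$. The members of its parent then dominate independent agents who play $1$ with probability at least $0.37$ at each time in $[s+1,s+3]$. So the parent has fraction at least $0.3$ throughout that interval, except with probability exponentially small in $N$. Iterating up the tree gives $m=b\ge0.78$ at the root, for large $N$ and *every* $\theta$.

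Thus no exact equilibrium need be nearby once $\varepsilon\log M$ has order $1$. Theorem 1.3 still applies.

## 3. Influences and thresholds

We construct all processes from the same Poisson clocks. Each revision carries an independent uniform variable $U$, and the new action is the number of $k$ for which $U<B_{ik}$. The resulting trajectory is increasing in the initial state and in $\theta$. Consequently the semigroup $P_t^\theta$ preserves increasing functions, and $P_t^\theta f$ increases with $\theta$ when $f$ is increasing.

Call $f\colon S\times\mathscr I\to\{0,1\}$ *admissible* if it is increasing in both variables and

$$f(x,\theta)\le f(x',\theta+\varepsilon)\quad\text{whenever $x$ and $x'$ differ in one coordinate.}$$

By Hypothesis 1.1, the indicators of $\{B_\alpha>y\}$ and $\{B_\alpha\ge y\}$ are admissible.

THEOREM 3.1. *Let $f$ be admissible, $0<t<\infty$ and $G(\theta)=\mathbf Ef(X^\theta_t,\theta)$. For $u\ge0$, and arguments in $\mathscr I$,*

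$$G(\theta)\le\tfrac12\ \Longrightarrow\ G(\theta-u)\le2G(\theta)e^{-cu^2/\varepsilon},$$

$$G(\theta)\ge\tfrac12\ \Longrightarrow\ 1-G(\theta+u)\le2(1-G(\theta))e^{-cu^2/\varepsilon}.$$

The proof needs two lemmas. Let $x^{i,k}$ be $x$ with its $i$th coordinate replaced by $k$. For increasing $g$ put $\nabla_ig(x)=g(x^{i,q})-g(x^{i,0})$.

LEMMA 3.2. *Let $f\colon S\to\mathbf R$ be increasing, let $g_s=P^\theta_{t-s}f$, and put*

$$I=\mathbf E\int_0^t\sum_i\lambda_i\nabla_ig_s(X^\theta_s)\,ds.$$

*Then $t\,|\partial_tP^\theta_tf(x_0)|\le I\le\partial_\theta P^\theta_tf(x_0)$.*

PROOF. The generator is

$$\mathscr L^\theta g(x)=\sum_i\lambda_i\Big(g(x^{i,0})-g(x)+\sum_{k=1}^qB_{ik}(x,\theta)\big(g(x^{i,k})-g(x^{i,k-1})\big)\Big).$$

For increasing $g$ this gives

$$|\mathscr L^\theta g|\le\sum_i\lambda_i\nabla_ig\le(\partial_\theta\mathscr L^\theta)g .$$

The first assertion follows by integrating over $s$ the identity $\partial_tP_t^\theta f=P^\theta_s\mathscr L^\theta g_s$. The second follows from Duhamel's formula $\partial_\theta P^\theta_tf=\int_0^tP^\theta_s(\partial_\theta\mathscr L^\theta)g_s\,ds$. □

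LEMMA 3.3. *In the setting of Theorem 3.1, for almost every $\theta$ such that $\theta\pm\varepsilon\in\mathscr I$ and $0<G(\theta)\le1/2$,*

$$G(\theta)^2\log\frac1{G(\theta)}\le16\,G'(\theta)\,[G]_\varepsilon(\theta).\tag{4}$$

PROOF. Fix such a $\theta$ at which the increasing function $G$ is differentiable. Write $X=X^\theta$ and $G=G(\theta)$. Put

$$g_s=P^\theta_{t-s}f(\cdot,\theta),\qquad g_s^\pm=P^{\theta\pm\varepsilon}_{t-s}f(\cdot,\theta\pm\varepsilon).$$

Let $I$ be as in Lemma 3.2. Since $G(\theta+h)\ge P^{\theta+h}_tf(\cdot,\theta)(x_0)$ for $h>0$, we have $I\le G'(\theta)$.

*Step 1.* We claim that for every agent $j$,

$$\nabla_jg_s\le g_s^+-g_s^-.\tag{5}$$

Suppose $x_i\le x'_i$ for all $i\ne j$. Hypothesis 1.1 gives

$$B_\alpha(x,\theta)\le B_\alpha(x',\theta)+\varepsilon\le B_\alpha(x',\theta+\varepsilon).$$

Hence the relation "$x_i\le x_i'$ for all $i\neq j$" is preserved when $x$ evolves with field $\theta$ and $x'$ with field $\theta+\varepsilon$. By admissibility, $g_s(x)\le g_s^+(x')$. In particular $g_s(x^{j,q})\le g_s^+(x)$ for all $x$. In the same way $g_s^-(x)\le g_s(x^{j,0})$. This proves (5).

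*Step 2.* The process $N_s=g_s(X_s)$ is a martingale with $N_0=G$ and $N_t\in\{0,1\}$. It is positive for $s<t$, because the top state is accessible and $f(\cdot,\theta)$ equals $1$ there.

The functions $g_s^\pm$ are increasing, and the semigroup is monotone in $\theta$. So $g_s^+(X_s)$ is a supermartingale and $g_s^-(X_s)$ is a submartingale. Their difference $W_s$ is therefore a nonnegative supermartingale, with $W_0=[G]_\varepsilon(\theta)$.

Choose $r>8W_0/G$, and let

$$\tau=\inf\{s<t:W_s>rN_s\}\wedge t.$$

By right continuity and optional stopping,

$$\mathbf E\big(N_\tau\mathbf 1_{\{\tau<t\}}\big)\le W_0/r\le G/8.\tag{6}$$

*Step 3.* Let $\varphi(y)=y\log(1/y)$. This function is concave, vanishes at $0$ and $1$, and increases on $[0,1/e]$. By Jensen's inequality and (6),

$$\mathbf E\varphi(N_\tau)=\mathbf E\varphi\big(N_\tau\mathbf 1_{\{\tau<t\}}\big)\le\varphi(G/8)\le\tfrac12\varphi(G).$$

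The last inequality uses $G\le1/2$.

On the other hand, for $y>0$ and $y'\geq 0$,

$$\varphi(y)+\varphi'(y)(y'-y)-\varphi(y')\le(y'-y)^2/y .$$

Apply Dynkin's formula up to $\tau\wedge t'$ and let $t'\uparrow t$. Using (5) and the definition of $\tau$, we get

$$\varphi(G)-\mathbf E\varphi(N_\tau)\le\mathbf E\int_0^\tau\sum_i\lambda_i\frac{(\nabla_ig_s(X_s))^2}{N_s}\,ds\le rI.$$

Hence $\varphi(G)\le2rG'(\theta)$. Letting $r\downarrow8W_0/G$ gives (4). □

PROOF OF THEOREM 3.1. Suppose $G(\theta)\le1/2$. We may assume $G(\theta-u)>0$. For $0\le j\le J=\lfloor u/(3\varepsilon)\rfloor$ set

$$\theta_j=\theta-3j\varepsilon,\qquad\ell_j=-\log G(\theta_j).$$

Fix $j<J$ and let $\Delta=\ell_{j+1}-\ell_j$. On the middle third of $[\theta_{j+1},\theta_j]$ we have $[G]_\varepsilon\le(e^\Delta-1)G$. So (4) gives $\ell_j\le16(e^\Delta-1)G'/G$ almost everywhere there. The function $\log G$ is increasing, so integration yields $\varepsilon\ell_j\le16\Delta(e^\Delta-1)$. Therefore

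$$\ell_{j+1}-\ell_j\ge\min\big\{1,\sqrt{\varepsilon\ell_j/32}\,\big\}.\tag{7}$$

It follows by induction that $\ell_j\ge\ell_0+\varepsilon j^2/300$. Indeed, we need the right side of (7) to be at least $\varepsilon(2j+1)/300$. This number is below $1$ because $\varepsilon j\le1/3$. For $j=0$ we use $\ell_0\ge\log2$. For $j\ge1$ the induction hypothesis gives $\sqrt{\varepsilon\ell_j/32}\ge\varepsilon j/100$, which suffices.

If $u\ge3\varepsilon$, then $J\ge u/(6\varepsilon)$ and $G(\theta-u)\le G(\theta)e^{-u^2/(10800\varepsilon)}$. If $u<3\varepsilon$, then $2e^{-cu^2/\varepsilon}\ge1$. This proves the first implication.

Reversing the order of the actions and the sign of $\theta$ preserves Hypothesis 1.1 and makes $1-f$ admissible. This gives the second implication. □

## 4. Proof of main results

We first apply Theorem 3.1 to the choice probabilities.

LEMMA 4.1. *Fix $\alpha$ and a time in $(0,\infty]$, and omit both from the notation. Provided all arguments lie in $\mathscr I$:*

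(a) *$\mathbf E|Y(\theta)-b(\theta)|\le4[b]_\rho(\theta)$ for every $\rho\ge400\sqrt\varepsilon$.*

(b) *For $v>0$ and $\eta=e^{-cv^2/\varepsilon}$, each of the events*

$$\{Y(\theta)>b(\theta+3v)-v+\eta\},\qquad\{Y(\theta)<b(\theta-3v)+v-\eta\}$$

*has probability at most $\eta$.*

PROOF. It is enough to treat finite times, since both statements pass to the limit.

(a) Let $G_y(\theta)=\mathbf P(Y(\theta)>y)$. As $2e^{-c\rho^2/\varepsilon}\le1/2$, Theorem 3.1 gives $\min(G_y,1-G_y)\le2[G_y]_\rho$. If $\mu$ is a median of $Y(\theta)$, then

$$\mathbf E|Y(\theta)-\mu|=\int_0^1\min\big(G_y(\theta),1-G_y(\theta)\big)\,dy\le2[b]_\rho(\theta).$$

Replacing the median by the mean at most doubles the left side.

(b) Let $\mu$ be a median of $Y(\theta+v)$. By Theorem 3.1,

$$\mathbf P(Y(\theta)>\mu)\le\eta,\qquad\mathbf P(Y(\theta+2v)<\mu)\le\eta.$$

The second bound gives $b(\theta+2v)\ge\mu-\eta$. By Hypothesis 1.1(iii), $b(\theta+3v)\ge\mu-\eta+v$. The first event is thus contained in $\{Y(\theta)>\mu\}$. The second event is handled symmetrically. □

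PROOF OF THEOREM 1.3. Suppose first that $t<\infty$. We have $\partial_tm_\alpha=\lambda_\alpha(b_\alpha-m_\alpha)$, that is,

$$m_\alpha(t,\theta)=e^{-\lambda_\alpha t}\xi_\alpha(x_0)+\int_0^t\lambda_\alpha e^{-\lambda_\alpha(t-s)}b_\alpha(s,\theta)\,ds.\tag{8}$$

Since $\lambda_\alpha\ge1$, Lemma 3.2 with $f=\xi_\alpha$ gives

$$t\,|b_\alpha-m_\alpha|\le\partial_\theta m_\alpha.\tag{9}$$

(i) Let $\tilde X$ start at $x_0$ and use the same clocks and uniform variables as $X^\theta$, but with the deterministic probabilities $b_\alpha(s,\theta)$. Its coordinates are independent, and by (8) its marginals are $m$. Conditioning on the last revision of the agent before time $t$, we find

$$\mathbf P\big(\xi_\alpha(X_t^\theta)\ne\xi_\alpha(\tilde X_t)\big)=\int_0^t\lambda_\alpha e^{-\lambda_\alpha(t-s)}\,\mathbf E|Y_\alpha(s,\theta)-b_\alpha(s,\theta)|\,ds.$$

By Lemma 4.1(a) and (8), this is at most $4[m_\alpha]_\delta(\theta)$.

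(ii) By (9), the mean value of $|b_\alpha-m_\alpha|$ over $[\theta,\theta+1/t]$ is at most $[m_\alpha]_\delta(\theta)$. Both $b_\alpha$ and $m_\alpha$ are increasing, so at $\theta$,

$$|b_\alpha-m_\alpha|\le[b_\alpha]_\delta+2[m_\alpha]_\delta .$$

Let $\alpha=(i,k)$. Comparing $B_\alpha(X_t^\theta,\theta)$ with $B_\alpha(\tilde X_t,\theta)$ and using (i), we obtain

$$|H_\alpha(m,\theta)-b_\alpha|\le K\sqrt\varepsilon+4\sum_{j,l}a_{ij}[m_{jl}]_\delta .$$

Together with Lemma 4.1(a), these bounds give (3) with

$$R_\alpha=6b_\alpha+4m_\alpha+4\sum_{j,l}a_{ij}m_{jl}+K(\theta-\inf\mathscr I).$$

This function is increasing, and $0\le R_\alpha\le10+4Kq+K\le15Kq$.

(iii) On $[\theta+3v,\theta+4v]$, inequality (9) gives $\partial_\theta m_\alpha\ge t\,(b_\alpha(\theta+3v)-m_\alpha)$. Hence, with $\eta=e^{-cv^2/\varepsilon}$,

$$m_\alpha(\theta+4v)\ge b_\alpha(\theta+3v)-e^{-tv}\ge b_\alpha(\theta+3v)-v+\eta .$$

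Similarly $m_\alpha(\theta-4v)\le b_\alpha(\theta-3v)+v-\eta$. Now apply Lemma 4.1(b).

For $t=\infty$, take a limit point of the couplings in (i). Parts (ii) and (iii) then follow as above, with the identity $b=m$ in place of (9). □

We turn to Theorem 1.5. For the rest of this section put

$$v=\kappa/7=500K\sqrt{\varepsilon\log M},\qquad\eta=e^{-cv^2/\varepsilon},$$

and assume $\theta\pm7v\in\mathscr I$. Then

$$M\ge nq/\varepsilon\ge4,\qquad 4\sqrt\varepsilon\le v\le\tfrac1{14},\qquad\eta\le M^{-2},\qquad e^{-M}\le\varepsilon\le v/8 .$$

The first lemma concerns the ODE alone. We use the comparison theorem for cooperative differential inequalities on a convex domain [see Smith (1995)].

LEMMA 4.2. *For $\theta$ outside a null set, and for every $p\in D$, equation (2) has a linearly stable equilibrium $e$ with*

$$\Phi_M^{\theta-2v}(p)\le e\le\Phi_M^{\theta+2v}(p).$$

PROOF. Let $y(s)=\Phi_s^{\theta-2v}(p)$. For $|a|\le2v$, the path $z(s)=y((1+a)s)$ satisfies

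$$z_\alpha'\le\lambda_\alpha\big(H_\alpha(z,\theta-2v)-z_\alpha+2v\big)\le\lambda_\alpha\big(H_\alpha(z,\theta)-z_\alpha\big).$$

By comparison,

$$y(s)\le\Phi_M^\theta(p)\quad\text{whenever }|s-M|\le2vM.\tag{10}$$

Let $u^r\in D$ be the coordinatewise supremum of $y(s)$ over $|s-M|\le r$. It increases with $r$, and the sum of its coordinates lies in $[0,nq]$. So some integer $0\le r\le2nq/v$ satisfies $u^{r+1}\le u^r+v/2$. Put $u=u^{r+1}$. Since $r+1\le3nq/v\le2vM$, (10) gives $y(M)\le u\le\Phi_M^\theta(p)$.

For $|s-M|\le r$, integrating the equation for $y$ over $[s-1,s]$ gives

$$y_\alpha(s)\le u_\alpha+(1-e^{-\lambda_\alpha})\big(H_\alpha(u,\theta-2v)-u_\alpha\big).$$

Take the supremum over these $s$. As $1-e^{-\lambda_\alpha}>1/2$, we get $H(u,\theta-2v)\ge u-v$, and therefore $H(u,\theta)\ge u+v$.

The same argument with infima gives $w\in D$ such that

$$\Phi_M^\theta(p)\le w\le\Phi_M^{\theta+2v}(p),\qquad H(w,\theta)\le w-v .$$

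Since $u\le w$, monotonicity of $H$ gives $w\ge u+2v$. We can therefore choose a rational point $\bar u\in D$ near $u$ with

$$\bar u\le w,\qquad H(\bar u,\theta)\gg\bar u,\qquad H(\bar u,\theta)\ge u.$$

Consider the open interval of fields $\vartheta$ for which $H(\bar u,\vartheta)\gg\bar u$. For such $\vartheta$, the iterates of $\bar u$ under $H(\cdot,\vartheta)$ increase to a fixed point $e(\vartheta)$. The function $e$ is increasing, and $u\le e(\theta)\le w$. There are only countably many rational points. Hence, outside a null set independent of $p$, the function $e$ is differentiable at $\theta$.

Let $A\ge0$ be the Jacobian matrix of $H(\cdot,\theta)$ at $e(\theta)$. Then $e'=Ae'+\partial_\theta H$, so $e'\gg0$ and $Ae'\ll e'$. The Jacobian matrix of (2) is $\operatorname{diag}(\lambda_\alpha)(A-\mathrm{Id})$. Its off-diagonal entries are nonnegative, and it maps the positive vector $e'$ to a negative vector. By the Perron–Frobenius theorem its eigenvalues have negative real parts. □

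LEMMA 4.3. *If $x\in S$ and $\vartheta\pm v\in\mathscr I$, then*

$$P_M^{\vartheta-v}\xi(x)-\varepsilon\le\Phi_M^\vartheta(\xi(x))\le P_M^{\vartheta+v}\xi(x)+\varepsilon .$$

PROOF. Let $p(s)=\Phi^\vartheta_s(\xi(x))$. Let $\hat X$ start at $x$ and use the deterministic probabilities $H_\alpha(p(s),\vartheta)$. At time $s$ it has independent coordinates with marginals $p(s)$. Call a revision of agent $i$ at time $s$ *bad* if for some $k$,

$$|B_{ik}(\hat X_{s-},\vartheta)-H_{ik}(p(s),\vartheta)|>v .$$

We use the bounded differences inequality [McDiarmid (1989)]. A function of independent variables, with oscillation at most $a_j$ in the $j$th variable, deviates from its mean by more than $y$ with probability at most $2\exp(-2y^2/\sum a_j^2)$. Here $\sum_ja_{ij}^2\le K\varepsilon$ and $v-K\sqrt\varepsilon\ge v/2$. So a revision is bad with probability at most

$$2q\,e^{-v^2/(2K\varepsilon)}\le qM^{-2}.$$

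The expected number of bad revisions before time $M$ is thus at most $qM^{-1}\sum_i\lambda_i=\varepsilon$. Until the first bad revision, $\hat X$ stays between the processes started at $x$ with fields $\vartheta-v$ and $\vartheta+v$. Taking expectations proves the lemma. □

PROOF OF THEOREM 1.5. Let $\theta$ avoid the null set of Lemma 4.2. For each $x\in S$ fix an equilibrium $e(x)$ given by that lemma with $p=\xi(x)$.

Suppose first that $t<\infty$. Let $\mathscr F$ be generated by the clocks and uniform variables up to time $t-M$, and put $e=e(X^\theta_{t-M})$. We have $X^\theta_{t-M}\le X^{\theta+3v}_{t-M}$. So Lemmas 4.2 and 4.3 give

$$\begin{aligned}
e_\alpha&\le\varepsilon+\mathbf E\big(\xi_\alpha(X_t^{\theta+3v})\mid\mathscr F\big)\\
&\le\varepsilon+e^{-M}+\int_{t-M}^t\lambda_\alpha e^{-\lambda_\alpha(t-s)}\,\mathbf E\big(Y_\alpha(s,\theta+3v)\mid\mathscr F\big)\,ds\\
&\le2\varepsilon+m_\alpha(t,\theta+6v)+Z_\alpha^+ .
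\end{aligned}$$

The last line uses (8), with

$$Z^+_\alpha=\int_{t-M}^t\lambda_\alpha e^{-\lambda_\alpha(t-s)}\,\mathbf P\big(Y_\alpha(s,\theta+3v)>b_\alpha(s,\theta+6v)\mid\mathscr F\big)\,ds .$$

Since $v\ge\eta$, Lemma 4.1(b) gives $\mathbf EZ_\alpha^+\le\eta$. In the same way,

$$e_\alpha\ge m_\alpha(t,\theta-6v)-2\varepsilon-Z^-_\alpha,\qquad Z_\alpha^-\ge0,\quad\mathbf EZ^-_\alpha\le\eta .$$

The sum of all the $Z_\alpha^\pm$ has expectation at most $2nq\eta\le\varepsilon$. Hence for some outcome,

$$m(t,\theta-6v)-3\varepsilon\le e\le m(t,\theta+6v)+3\varepsilon .$$

By (8) and Hypothesis 1.1(iii), raising the field by $v$ raises every $m_\alpha$ by at least $v(1-e^{-t})\ge3\varepsilon$. Therefore this equilibrium lies in $Q(\theta)$.

There are finitely many points $e(x)$. One of them lies in $Q(\theta)$ along a sequence of times tending to infinity, and hence also for $t=\infty$.

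Finally, $e^{-tv}\le\varepsilon/v\le v/2$ and $\eta\le v/2$. So Theorem 1.3(iii) applies and gives $\mathbf P(Y\notin Q(\theta))\le2nq\eta\le\varepsilon$. The remaining assertions hold because $m$ increases with $\theta$. □

## 5. Application: learning in coordination games on networks

Consider $n$ players with actions $0$ and $1$. Let $\Delta_i(x)$ be the payoff advantage of action $1$ for player $i$ against the profile $x$. Extend it to mixed profiles by $\Delta_i(p)=\mathbf E_p\Delta_i$.

DEFINITION 5.1. Let $d\ge2$. The game is a *coordination game of degree $d$* if each $\Delta_i$ is increasing, and a switch by player $j$ changes it by at most $w_{ij}$, where $w_{ij}\le1/d$ and $\sum_jw_{ij}\le1$.

One example is $\Delta_i(x)=h_i+\sum_jw_{ij}x_j$, where each player averages over at least $d$ neighbors in an arbitrary directed graph. The population games of Benaïm and Hirsch (1999, Section 5) are another. After payoffs are normalized, $d$ is then proportional to the size of the smallest population.

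Action $1$ receives a subsidy $\theta$ from an open interval $J$. A revising player uses the smooth best response: she chooses $1$ with probability $\Psi_i(\theta+\Delta_i(x))$, where $\Psi_i$ is a $C^1$ distribution function. We assume that $0<\gamma\le\Psi_i'\le\Gamma$ on the interval spanned by the values $\theta+\Delta_i(x)$, and that $1\le\lambda_i\le\Gamma$. This covers the logit and probit rules with bounded payoffs.

The *Nash distribution equilibria* are the solutions of $p_i=\Psi_i(\theta+\Delta_i(p))$. They are the equilibria of

$$\frac{dp_i}{dt}=\lambda_i\big(\Psi_i(\theta+\Delta_i(p))-p_i\big).\tag{11}$$

THEOREM 5.2. *There is a constant $C=C(\gamma,\Gamma)$ with the following properties, for every coordination game of degree $d$ and every initial profile. Let $m(\theta)$ be the vector of probabilities of playing $1$ at time $t\in(0,\infty]$.*

(i) *The profile $X$ at time $t$ can be coupled with a profile $\tilde X$ of independent draws from the mixed strategies $m_i(\theta)$, so that for each player $i$,*

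$$\int_J\Big(\mathbf P(X_i\ne\tilde X_i)+\big|\Psi_i\big(\theta+\Delta_i(m(\theta))\big)-m_i(\theta)\big|\Big)\,d\theta\le C\Big(\frac1{\sqrt d}+\frac1t\Big).$$

(ii) *Let $t\ge nd$ and $\kappa=C\sqrt{\log(nd)/d}$. For almost every $\theta$ with $\theta\pm\kappa\in J$, there is a Nash distribution equilibrium $e(\theta)$, linearly stable for (11), such that for all $i$,*

$$|m_i(\theta)-e_i(\theta)|\le[m_i]_\kappa(\theta).$$

*The right side has integral at most $2\kappa$.*

PROOF. The length of $J$ is at most $1/\gamma$. By enlarging $C$ we may therefore assume $d\ge4\Gamma$. Take $\gamma\theta$ as the field, and put $\varepsilon=\Gamma/d$ and $K=\Gamma$. Then Hypothesis 1.1 holds and $M\le nd$.

Let $H_i=\Psi_i(\theta+\Delta_i(p))$. Under a product measure, $\Delta_i$ has variance at most $\frac14\sum_jw_{ij}^2\le1/(4d)$. Hence

$$|H_i-\mathbf E_pB_i|\le\frac{\Gamma}{2\sqrt d}\le K\sqrt\varepsilon,$$

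and Hypothesis 1.2 holds. Assertion (i) follows by integrating parts (i) and (ii) of Theorem 1.3. Assertion (ii) follows from Theorem 1.5. □

For most subsidies, then, well-connected players who coordinate come to play an approximate Nash distribution equilibrium. The number of revisions each of them needs depends on the accuracy required, and not on the size or shape of the network.
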